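# Empirical likelihood test with a single Lagrange multiplier in a change-point nonlinear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical likelihood ratio for a change in a regression model has one Lagrange multiplier for each segment. Ciuperca and Salloum simplify it by using one multiplier for both. We ask what test results when the simplified ratio is maximized over all its arguments, and we find that it is a different test. For a parameter of dimension $d$, its null limit is a Darling–Erdős law with $2d-1$ degrees of freedom instead of $d$. The centring contains an explicit volume, which can be estimated from the data. For $d\ge2$ the usual critical values give a size tending to one. With corrected critical values, the test attains the exact Gaussian detection boundary over the whole parameter set, and it detects changes at which the original ratio stays bounded. We also obtain the null limit for the epidemic model.

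## 1 Introduction

Consider the nonlinear regression with a possible change at an unknown time $k_0$:
$$
Y_i=\begin{cases} f(X_i,\beta_1)+\varepsilon_i, & 1\le i\le k_0,\\ f(X_i,\beta_2)+\varepsilon_i, & k_0<i\le n,\end{cases}\qquad \beta_1,\beta_2\in\Gamma\subset\mathbb R^d. \tag{1}
$$
Empirical likelihood (EL) tests of $\beta_1=\beta_2$ use the scores $g_i(\beta)=\dot f(X_i,\beta)[Y_i-f(X_i,\beta)]$, where a dot denotes differentiation in $\beta$. The weighted mean of the scores is required to vanish on each segment, which produces two Lagrange multipliers. Ciuperca and Salloum [3] tie the multipliers together and arrive at
$$
T_{nk}(\lambda,\beta)=2\sum_{i\le k}\log\Big(1+\frac{\lambda^tg_i(\beta)}{\theta}\Big)+2\sum_{i>k}\log\Big(1-\frac{\lambda^tg_i(\beta)}{1-\theta}\Big),\qquad \theta=\frac kn. \tag{2}
$$
They approximate this by a quadratic form with $d$ degrees of freedom. In their study of the alternative, they maximize it over $(\lambda,\beta)$.

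Our question is whether tying the multipliers changes the test. It does, because the tied constraint holds under the null hypothesis for *every* $\beta$. The regression parameter thus becomes an unidentified nuisance parameter in the sense of Davies [6]. We determine the exact effect on the null law and on the power.

EL change-point tests with the classical extreme value limit are given in [26] for a sequence of observations and in [16] for a linear model. Related ratios with a known change-point appear in [4, 23], and epidemic alternatives in [18]. Least squares tests for nonlinear models are developed in [1]. The classical limit comes from the Darling–Erdős theorem [5] and its Euclidean versions [7, 10], which do not cover a further maximum over $\beta$.

The closest result on such a maximum is Theorem 2.9 of Kuriki, Takemura and Taylor [12]. It gives the tail of a smooth Gaussian field whose variance is maximal on a submanifold, assuming a finite Karhunen–Loève expansion and a closed index manifold. Our field has in general an infinite expansion. It also has a boundary, and it is not smooth in time.

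Our results concern the global maximum of (2). They do not affect the null law of the quadratic form evaluated at the least squares estimator, which is the version simulated in [3]. We assume more smoothness and more moments than [3].

Section 2 gives the null law, the corrected test and its detection boundary. Section 3 treats the epidemic model and Section 4 gives examples. The lemmas are stated and proved in the Appendix (Section 5).

## 2 Test of a change-point

### 2.1 Hypotheses, notation and assumptions

We test $H_0:\beta_1=\beta_2=\beta^0$ against $H_1:\beta_1\ne\beta_2$. The pairs $(X_i,\varepsilon_i)$ are independent copies of $(X,\varepsilon)$, and $\varepsilon$ is independent of $X$. The set $\Gamma$ is compact and convex, with $\beta^0$ in its interior.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of $L^2(P)$, and $f_\beta=f(X,\beta)$. The letters $c,C$ denote positive constants. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Under $H_0$, let $g(\beta)$ be a generic score and put
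$$
\mu(\beta)=E\,g(\beta),\qquad \Sigma(\beta)=E\,g(\beta)g(\beta)^t .
$$

**(A1)** $E\varepsilon=0$, $E\varepsilon^2=\sigma^2>0$ and $E|\varepsilon|^3<\infty$.

**(A2)** The function $f(x,\cdot)$ is infinitely differentiable on a neighbourhood $\Gamma'$ of $\Gamma$. For every multi-index $\alpha$, including $0$, $E\sup_{\Gamma'}|\partial^\alpha f_\beta|^6<\infty$.

**(A3)** For $\beta\ne\beta'$ in $\Gamma$, $\|f_\beta-f_{\beta'}\|_2>0$. For $\beta\in\Gamma$ and $a\neq0$, $a^t\dot f_\beta\ne0$ almost surely.

**(A4)** Every zero of $\mu$ in $\Gamma$ is an interior point at which $\dot\mu$ is invertible.

Assumption (A4) allows the least squares criterion to have several stationary points.

Multiplying by a smooth cutoff equal to one near $\Gamma$, we regard $g_i$ as a function on a $d$-dimensional torus. Let $\mathbb H$ be the Sobolev space on this torus of a fixed integer order $s_0>d/2+1$, with norm $\|\cdot\|$. It embeds in $C^1$, and multiplication is continuous on it. By (A1) and (A2), every Sobolev norm of $g_i$ has a finite third moment.

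Under $H_0$, put $S_k=\sum_{i\le k}(g_i-\mu)$. Let $W$ be an $\mathbb H$-valued Wiener process such that $W(1)$ has the covariance of $g$. For $u\in\mathbb H$, set
$$
N(u)=\max_{\beta\in\Gamma}|\Sigma(\beta)^{-1/2}u(\beta)| .
$$

### 2.2 Test statistic

Choose integers $\underline k<\overline k$ such that
$$
\underline k\to\infty,\qquad n-\overline k\to\infty,\qquad L=\log\frac{\overline k\,(n-\underline k)}{\underline k\,(n-\overline k)}\to\infty .
$$
The statistic is
$$
T_n^*=\max_{\underline k\le k\le\overline k}T^*_{nk},\qquad T^*_{nk}=\sup_{\beta\in\Gamma}\sup_\lambda T_{nk}(\lambda,\beta),
$$
where $\lambda$ ranges over the vectors for which the logarithms are defined.

Put $\ell=\ell_k=k(n-k)/n$. The substitution $\lambda=\theta(1-\theta)b$ gives
$$
T_{nk}=2\sum_{i=1}^n\log\big(1+b^ty_i(\beta)\big),\qquad y_i=(\mathbf 1_{\{i\le k\}}-\theta)\,g_i. \tag{3}
$$
Thus $\sup_\lambda T_{nk}$ is the one-sample EL statistic [19] for zero covariance between the score and the segment label. Under $H_0$, the sum $\sum_i y_i=S_k-\theta S_n$ is centred for every $\beta$.

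For $a$ in the unit sphere $\mathbb S^{d-1}$, let $G(a,\beta)$ be the $2d\times2d$ matrix of second moments of the vector $(g(\beta),\dot g(\beta)a)$. Define
$$
h(a,\beta)=\frac{a^tg(\beta)}{\sqrt{a^t\Sigma(\beta)a}}\in L^2(P),\qquad m=E\,h,\qquad J=\frac{\sqrt{\det G(a,\beta)}}{(a^t\Sigma(\beta)a)^d},
$$
and
$$
K=\lim_{\eta\downarrow0}\frac1{2\eta}\int_\Gamma\int_{\mathbb S^{d-1}}\mathbf 1_{\{|m(a,\beta)|\le\eta\}}\,J(a,\beta)\,da\,d\beta. \tag{4}
$$
Here $da$ is surface measure, or counting measure if $d=1$.

**Proposition 1.** *Assume (A1)–(A4). The map $h$ is a smooth bi-Lipschitz embedding of $\mathbb S^{d-1}\times\Gamma$ in the unit sphere of $L^2(P)$. Its image $\mathcal M$ has dimension $q=2d-1$ and volume element $dv=J\,da\,d\beta$. The gradient of $m$ does not vanish on $\mathcal M_0=\{m=0\}$, and the part of $\mathcal M_0$ over $\partial\Gamma$ has surface measure zero. Moreover,*
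$$
K=\int_{\mathcal M_0}|\nabla m|^{-1}\in(0,\infty),
$$
*where the integral is with respect to surface measure.*

*Proof.* For $\lambda\ne0$, put $p=\lambda^t\dot f_\beta$, so that
$$
\lambda^tg(\beta)=p\,\varepsilon+p\,(f_{\beta^0}-f_\beta).
$$
For functions $p,r$ of $X$ we have $\|p\varepsilon+r\|_2^2=\sigma^2\|p\|_2^2+\|r\|_2^2$. Hence $\Sigma(\beta)$ is positive definite, and $\lambda^tg(\beta)$ determines both $p$ and $pf_\beta$. By (A3), it determines $\beta$ and then $\lambda$.

The derivative of $\lambda^tg(\beta)$ in a direction $(\lambda',\beta')$ is
$$
p'\varepsilon+p'(f_{\beta^0}-f_\beta)-p\,\beta'^t\dot f_\beta,\qquad p'=\lambda'^t\dot f_\beta+\lambda^t\ddot f_\beta\beta'.
$$
If it vanishes, then successively $p'=0$, $\beta'=0$ and $\lambda'=0$. So $(\lambda,\beta)\mapsto\lambda^tg(\beta)$ is an injective immersion. By homogeneity in $\lambda$, so is $h$, and compactness makes $h$ bi-Lipschitz.

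With $\lambda=ta$, the cone over $\mathcal M$ has volume element $t^{2d-1}\sqrt{\det G(a,\beta)}\,dt\,da\,d\beta$. This also equals $\rho^{2d-1}d\rho\,dv$, where $\rho=t\sqrt{a^t\Sigma a}$. The formula for $dv$ follows.

On $\mathcal M_0$, the differential of $m$ is a positive multiple of $(a',\beta')\mapsto a'^t\mu+a^t\dot\mu\beta'$, with $a'\perp a$. If $\mu\ne0$, it is nonzero at $(\mu,0)$. If $\mu=0$, it is nonzero by (A4).

Near $\partial\Gamma$ we have $\mu\neq0$. There $\mathcal M_0$ is a bundle of $(d-2)$-spheres over $\beta$, empty if $d=1$. Since $\partial\Gamma$ is Lebesgue null, the part over $\partial\Gamma$ is null.

Finally, extend $\mathcal M$ slightly beyond $\partial\Gamma$, and cover $\mathcal M_0$ by finitely many charts having $m$ as last coordinate. Dominated convergence in these charts gives the limit (4) and its value. It is positive because $\mathcal M_0$ contains the interior points $h(a,\beta^0)$. ∎

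### 2.3 Asymptotic behaviour of the test statistic

For $j=1,2$, define
$$
A(x)=\sqrt{2\log x},\qquad D_j(x,K)=2\log x+\Big(d+j-\frac32\Big)\log\log x+\log\frac{K}{2\pi^{d-1/2}} .
$$

#### 2.3.1 Behaviour under $H_0$

**Theorem 1.** *Under $H_0$ and (A1)–(A4), for every real $y$,*
$$
P\big\{A(L)\sqrt{T_n^*}\le y+D_1(L,K)\big\}\longrightarrow\exp(-e^{-y}).
$$

The classical law with $r$ degrees of freedom has the term $(r/2)\log\log x$ in its centring. Here $r=2d-1$.

*Proof.* Throughout, $R_n$ denotes variables that are $O_P(1)$ and do not depend on $k$ or $\beta$.

*Step 1.* In a Hilbert space, the law of the iterated logarithm applies to $g_i-\mu$. The Marcinkiewicz–Zygmund strong law with exponent $3/2$ applies to $g_ig_i^t-\Sigma$. For both results, see [14]. Also, $\max_{i\le k}\|g_i\|=o(k^{1/3})$ almost surely.

Apply these facts to the sample and to its time reversal. With $B_k=\ell^{-1/2}(S_k-\theta S_n)$, we get for all $1\le k<n$
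$$
\|B_k\|\le R_n\sqrt{\log\log(\ell+16)},\quad
\Big\|\frac1\ell\sum_iy_iy_i^t-\Sigma\Big\|\le R_n\ell^{-1/3},\quad
\max_i\|y_i\|\le R_n\ell^{1/3}. \tag{5}
$$
The minimum of $\ell$ over $[\underline k,\overline k]$ tends to infinity. So, with probability tending to one, Lemma 1 applies to (3) for all these $k$ and all $\beta$. It gives
$$
\big|\sqrt{T^*_{nk}}-N(B_k)\big|\le R_n\ell^{-1/7}.
$$

*Step 2.* Apply Lemma 2 to the first half of the sample and, independently, to the reversed second half. Join the two Wiener processes into one process $W$ on $[0,n]$, and define
$$
U_{\log(t/(n-t))}=\frac{W(t)-(t/n)W(n)}{\sqrt{t(n-t)/n}} .
$$
This is a stationary Ornstein–Uhlenbeck process with time correlation $e^{-|s-s'|/2}$. The range $\underline k\le t\le\overline k$ corresponds to a time interval of length $L$. By Lemma 2, (5) and Step 1, with $k=\lfloor t\rfloor$,
$$
\big|\sqrt{T^*_{nk}}-N(U_{\log(t/(n-t))})\big|\le R_n\ell^{-c}. \tag{6}
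$$

*Step 3.* By Lemma 5, the supremum of $N(U)$ has the stated limit law. In particular, it is of order $\sqrt{\log L}$.

On $\{\ell\le L\}$, both terms on the left of (6) are $O_P(\sqrt{\log\log L})$, by (5) and (6). So, with probability tending to one, both maxima are attained where $\ell>L$. They therefore differ by $O_P(L^{-c})=o_P(1/A(L))$. ∎

**Corollary 1.** *Let $\gamma<d-1/2$ and $y\in\mathbb R$. The test that rejects when*
$$
A(L)\sqrt{T_n^*}>2\log L+\gamma\log\log L+y
$$
*has size tending to one. For $d\ge2$, this includes the classical value $\gamma=d/2$ and the value $\gamma=1$ used in [3].*

To correct the test, replace the expectations in $\mu$, $\Sigma$ and $G$ by averages over the whole sample. This gives $\hat m$ and $\hat J$. Let $\hat K$ be the expression under the limit in (4), computed with $\hat m$, $\hat J$ and $\eta=\eta_n=1/\log L$. The corrected test rejects $H_0$ when
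$$
A(L)\sqrt{T^*_n}>D_1(L,\hat K)-\log(-\log(1-\alpha)). \tag{7}
$$

**Theorem 2.** *Under $H_0$ and (A1)–(A4), $\hat K\to K$ in probability, and the size of test (7) tends to $\alpha$.*

*Proof.* The strong laws used in (5) give $\sup|\hat m-m|=O_P(n^{-1/3})$. This is $o_P(\eta_n)$, since $L\le2\log n$. The uniform law of large numbers and $\min J>0$ give $\sup|\hat J/J-1|=o_P(1)$.

For each $\epsilon>0$, with probability tending to one,
$$
\{|m|\le(1-\epsilon)\eta_n\}\subset\{|\hat m|\le\eta_n\}\subset\{|m|\le(1+\epsilon)\eta_n\}.
$$
The first claim follows from (4), and the second from Theorem 1. ∎

#### 2.3.2 Behaviour under $H_1$

We now allow $\beta_1,\beta_2\in\Gamma$ and $k_0\in[\underline k,\overline k]$ to vary arbitrarily with $n$, subject to
$$
\ell_{k_0}/(\log L)^3\to\infty . \tag{8}
$$
This holds whenever both segments are much longer than $(\log\log n)^3$. The size of the change is measured by
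$$
\rho_n=\ell_{k_0}\,\|f_{\beta_1}-f_{\beta_2}\|_2^2/\sigma^2 .
$$

**Theorem 3.** *Assume (A1)–(A3).*

*(i) The power of test (7) tends to one along every sequence of alternatives satisfying (8) and $\liminf\rho_n/\log L>2$.*

*(ii) Let the errors be Gaussian and let $0<\kappa<2$. For every sequence of tests of asymptotic size $\alpha$, there are alternatives satisfying (8) and $\rho_n=\kappa\log L$ along which the power has upper limit at most $\alpha$.*

*Proof.* (i) By (A2), the empirical moments in $\hat J$ are uniformly $O_P(1)$. Apply the law of large numbers on the longer segment, uniformly in $\beta$ and in the true parameter. It shows that the empirical version of $\Sigma$ is bounded below with probability tending to one. Hence $\hat K=O_P(\log L)$. It therefore suffices to show that $T_n^*\ge(2+\epsilon-o_P(1))\log L$ for some $\epsilon>0$.

Choose $\epsilon$ such that eventually $\rho_n\ge t^2$, where $t^2=(2+\epsilon)\log L$. Take $k=k_0$, and put
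$$
\delta=|\beta_1-\beta_2|,\qquad a=(\beta_1-\beta_2)/\delta,\qquad \Delta=\|f_{\beta_1}-f_{\beta_2}\|_2 .
$$
The function $\beta\mapsto E[f_\beta(f_{\beta_1}-f_{\beta_2})]$ increases by $\Delta^2$ from $\beta_2$ to $\beta_1$. By the mean value theorem, some $\beta^*$ between them satisfies
$$
E\big[a^t\dot f_{\beta^*}(f_{\beta_1}-f_{\beta_2})\big]=\Delta^2/\delta .
$$
Define
$$
x_i=a^tg_i(\beta^*),\qquad \tau^2=(1-\theta)Ex_1^2+\theta Ex_n^2,\qquad z_i=\frac{(\mathbf 1_{\{i\le k\}}-\theta)x_i}{\tau\sqrt\ell}.
$$
The number $\tau$ is bounded above and away from zero, and
$$
\sum Ez_i=\frac{\sqrt\ell\,\Delta^2}{\delta\tau},\qquad\sum Ez_i^2=1,\qquad\sum E|z_i|^3\le C\ell^{-1/2}.
$$
It follows that $\sum z_i=\sum Ez_i+O_P(1)$, that $\sum z_i^2=1+o_P(1)$, and that $\max|z_i|=O_P(\ell^{-1/6})$. By (8), $t\max|z_i|=o_P(1)$.

Passing to subsequences, we may assume that $\delta\to0$ or that $\delta\ge c$. In the first case $\tau\sim\sigma\Delta/\delta$, so $\sum Ez_i\sim\sqrt{\rho_n}$. In the second case $\sum Ez_i\ge c\sqrt\ell$, by (A3). In both cases $\sum Ez_i\ge t(1-o(1))$. Now (3) gives
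$$
T_n^*\ge2\sum\log(1+tz_i)=2t\sum z_i-t^2(1+o_P(1))\ge t^2(1-o_P(1)).
$$

(ii) Reversing time if necessary, we may assume $\underline k/(n-\underline k)\le e^{-L/2}$. Put
$$
r=\lceil\log L\rceil^4,\qquad M=\lfloor L/(3\log r)\rfloor,\qquad k^{(j)}=\underline k\,r^j .
$$
For $1\le j\le M$, the points $k^{(j)}$ lie in $[\underline k,\overline k]$, satisfy (8), and are uniformly $o(n)$.

Let $P_0$ be the null law. Let $P_j$ have a change at $k^{(j)}$, with $\beta_2=\beta^0$ and with $\beta_1$ chosen by continuity so that $\rho_n=\kappa\log L$. Let $Q_j$ use this $\beta_1$ only for $k^{(j-1)}<i\le k^{(j)}$, and $\beta^0$ elsewhere. The Kullback–Leibler divergence between $P_j$ and $Q_j$ is $O(r^{-1}\log L)=o(1)$.

The ratios $V_j=dQ_j/dP_0$ are independent under $P_0$. Under $Q_j$, $\log V_j$ has mean $(\kappa/2+o(1))\log L$. Its variance is $O(\log L)$, because (A2) and (A3) give $E(f_{\beta_1}-f_{\beta^0})^4\le C\Delta^2$.

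Fix $\kappa'\in(\kappa/2,1)$ and put $V_j'=V_j\mathbf 1\{V_j\le L^{\kappa'}\}$. By Chebyshev's inequality, $E_0V_j'\to1$ uniformly in $j$. Moreover,
$$
\operatorname{Var}_0\Big(\frac1M\sum_jV_j'\Big)\le L^{\kappa'}/M\to0 .
$$
Hence $M^{-1}\sum V_j\to1$ in $L^1(P_0)$. So the total variation distance between $M^{-1}\sum P_j$ and $P_0$ tends to zero. For some $j$, the power at $P_j$ is therefore at most $\alpha+o(1)$. ∎

The constant 2 is the one known for a change in a Gaussian mean [25]. The additional $d-1$ degrees of freedom thus cost nothing at first order.

**Remark 1.** The ratio with two free multipliers can miss a fixed change. Suppose that $\beta_1\ne\beta_2$ and
$$
E\big[\dot f_{\beta_1}(f_{\beta_2}-f_{\beta_1})\big]=0 . \tag{9}
$$
Then $g_i(\beta_1)$ is centred on both segments. At $k=k_0$ and $\beta=\beta_1$, minus twice the logarithm of that ratio converges to $\chi^2(2d)$, by Owen's theorem [19]. Its infimum over $\beta$ is therefore $O_P(1)$. Test (7) detects such a change, by Theorem 3. The effect of multiple roots on EL estimation is discussed in [15].

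## 3 Extension to the epidemic model

In the epidemic model, the parameter equals $\beta_2$ for $k_1<i\le k_2$ and $\beta_1$ elsewhere. The statistic of [3] is again (3). Now $\mathbf 1_{\{i\le k\}}$ is replaced by the indicator of $i\notin(k_1,k_2]$, and $\theta=1-(k_2-k_1)/n$. No limit law is given there.

Let $x_n\to\infty$ with $\log x_n=o(\log n)$. Let $T_n^{**}$ be the supremum of this statistic over $\lambda$, $\beta$, and all $0\le k_1<k_2\le n$ with $n/x_n\le k_2-k_1\le n/2$.

**Theorem 4.** *Under $H_0$ and (A1)–(A4), for every real $y$,*
$$
P\big\{A(x_n)\sqrt{T_n^{**}}\le y+D_2(x_n,K)\big\}\longrightarrow\exp(-e^{-y}).
$$
*The constant $K$ may be replaced by $\hat K$, computed with $\eta_n=1/\log x_n$.*

*Proof.* We have
$$
\max_{k\le n}\|S_k\|=O_P(n^{1/2}),\quad \max_{k\le n}\Big\|\sum_{i\le k}(g_ig_i^t-\Sigma)\Big\|=O_P(n^{2/3}),\quad \max_{i\le n}\|g_i\|=O_P(n^{1/3}).
$$
Also, $n\theta(1-\theta)=n^{1-o(1)}$ uniformly over the windows. Apply Lemmas 1 and 2 and rescale time to $[0,1]$. Up to an error $O_P(n^{-c})$, the variable $\sqrt{T_n^{**}}$ is the supremum of $N(B_{s,t})$ over $1/x_n\le t-s\le1/2$, where
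$$
B_{s,t}=\frac{U_{s,t}-\sqrt{t-s}\,W(1)}{\sqrt{1-(t-s)}},\qquad U_{s,t}=\frac{W(t)-W(s)}{\sqrt{t-s}} .
$$
By Lemma 5 and Brownian scaling, the supremum of $N(U_{s,t})$ over $t-s\ge1/x_n$ has the stated limit law.

By the same lemma, windows with $t-s\ge(\log x_n)^{-2}$ contribute only $O_P(\sqrt{\log\log x_n})$ to either supremum. On the remaining windows,
$$
|N(B_{s,t})-N(U_{s,t})|=O_P(1/\log x_n)=o_P(1/A(x_n))
$$
uniformly. This proves the limit. The last assertion follows as in Theorem 2. ∎

## 4 Examples

### 4.1 The model simulated in [3]

Take $f(x,\beta)=a(1-x^b)/b$, with $\beta=(a,b)$ in a compact rectangle of $(0,\infty)^2$. Let $X$ have a density on $(0,1)$. The components of $\dot f$ span the same space as $1-x^b$ and $x^b\log x$, and (A2) and (A3) hold.

To check (A4), note that $(f_{\beta^0}-f_\beta)/(1-x^b)$ is monotone in $x$. Also, $\varphi(x)=x^b\log x/(1-x^b)$ is strictly monotone. If $f_{\beta^0}-f_\beta$ changes sign at $x_0$, multiply it by $(1-x^b)(\varphi(x)-\varphi(x_0))$. Otherwise multiply it by $1-x^b$. For $\beta\neq\beta^0$ the product has constant sign and is not almost surely zero, so $\mu(\beta)\ne0$. Finally, $\dot\mu(\beta^0)=-E\dot f_{\beta^0}\dot f_{\beta^0}^t$ is invertible.

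The maximized statistic of this two-parameter model therefore has three degrees of freedom.

### 4.2 Linear models

For $f(x,\beta)=x\beta$ with $d=1$, formula (4) gives
$$
K=2\sqrt{EX^4}\big/EX^2 .
$$
With the classical critical value, the size tends to $1-(1-\alpha)^{K/2}$. For $X\equiv1$ we get $K=2$, and Theorem 1 reduces to the classical law for a change in the mean.

Now let $f(x,\beta)=x^t\beta$ with $d\ge2$ and $X\sim\mathcal N(0,I_d)$. Let $\Gamma$ be the ball of radius $R$ about $\beta^0$. On $\mathcal M_0$ we have $a\perp\beta-\beta^0$. With $r=|\beta-\beta^0|$,
$$
|\mu|=r,\qquad a^t\Sigma a=\sigma^2+r^2,\qquad \det G=\sigma^2(3\sigma^2+8r^2)(\sigma^2+r^2)^{d-2}.
$$
Substituting $r=\sigma\tan\phi$ in (4) gives
$$
K=|\mathbb S^{d-1}|\,|\mathbb S^{d-2}|\int_0^{\arctan(R/\sigma)}\sin^{d-2}\phi\,\sqrt{3+5\sin^2\phi}\;d\phi .
$$

### 4.3 A phase reversal

Let $f(x,\beta)=\cos(x-\beta)$, with $X$ uniform on $[0,2\pi]$ and $\Gamma=[-1,4]$. Assumptions (A2) and (A3) hold. The change from $\beta_1=0$ to $\beta_2=\pi$ is the largest possible in $L^2$, yet it satisfies (9). The ratio with two multipliers stays bounded at the true change-point, while test (7) has power tending to one.

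## 5 Appendix

Lemmas 2 to 5 assume $H_0$ and (A1)–(A4). The first two lemmas are versions of standard facts.

**Lemma 1.** *Let $y_1,\dots,y_n\in\mathbb R^d$, with $V=\sum y_iy_i^t$ invertible. Put*
$$
s=\sum y_i,\qquad Q=s^tV^{-1}s,\qquad \omega=\sqrt Q\,\max_i|V^{-1/2}y_i| .
$$
*If $\omega\le1/12$, then $F(b)=2\sum\log(1+b^ty_i)$ satisfies $|\sup F-Q|\le27\omega Q$.*

*Proof.* We may take $V=I$. If $Q=0$, concavity gives $\sup F=0$. Otherwise, for $|b|\le3\sqrt Q$ we have $|b^ty_i|\le3\omega\le1/4$, and so
$$
\big|F(b)-2b^ts+|b|^2\big|\le\sum|b^ty_i|^3\le27\omega Q .
$$
On the boundary of this ball, $F\le-3Q+27\omega Q<0=F(0)$. By concavity, the maximum of $F$ is inside the ball. The maximum of $2b^ts-|b|^2$ there is $Q$. ∎

**Lemma 2.** *There are $c>0$ and a construction of $W$ such that $\|S_{\lfloor t\rfloor}-W(t)\|=O(t^{1/2-c})$ almost surely.*

*Proof.* We use Yurinskii's coupling [21, Chapter 10]. Let $S$ be a sum of independent centred vectors in $\mathbb R^p$ whose third absolute moments sum to $\gamma$. For $\delta>0$, there is a centred Gaussian vector $Z$ with the same covariance such that
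$$
P(|S-Z|>3\delta)\le CB(1+|\log B|/p),\qquad B=\gamma p\delta^{-3}.
$$

Cut time at the points $t_j=j^{32d+1}$, so that block $j$ has length $n_j\asymp j^{32d}$. Project its sum onto the Fourier modes of order at most $n_j^{1/(8d)}$. These span a space of dimension $O(n_j^{1/8})$. With $\delta=n_j^{5/12}$, the coupling fails with probability $O(n_j^{-1/8}\log n_j)$.

The Sobolev norm of order $s_0+1$ is square integrable. So the discarded part has mean square norm $O(n_j^{1-1/(4d)})$, both for the sum and for its Gaussian counterpart. By Chebyshev's inequality, the two full block sums differ by at most $5n_j^{1/2-1/(16d)}=O(j^{16d-2})$, except with probability $O(j^{-2})$.

Couple the blocks independently and fill in $W$ by Brownian bridges. By the Borel–Cantelli lemma, $\|S_{t_j}-W(t_j)\|=O(j^{16d-1})$ almost surely.

By the Doob and Rosenthal inequalities for third moments, the oscillation of either process in block $j$ exceeds $j^{2/5}n_j^{1/2}$ with probability $O(j^{-6/5})$. This is summable. Since $j^{2/5}n_j^{1/2}\asymp t_j^{1/2}j^{-1/10}$, the lemma follows. ∎

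For $u\in\mathbb H$ and $h=h(a,\beta)$, write $u[h]=a^tu(\beta)/\sqrt{a^t\Sigma(\beta)a}$. Then $N(u)=\max_{\mathcal M}u[h]$. The Gaussian field $\mathbb G(h)=W(1)[h]$ has covariance
$$
\mathcal C(h,h')=E(hh')-m(h)m(h')=1-\tfrac12\|h-h'\|_2^2-m(h)m(h') .
$$
Its variance is $1-m(h)^2$, so $\mathcal C\le1$. For a random variable $M$, put $\Psi_M(z)=E\exp(zM-z^2/2)$. We write $\Psi$ for $\Psi_{\max\mathbb G}$.

The next proof starts from the change of measure of Siegmund and Yakir [24].

**Lemma 3.** *As $z\to\infty$, $\Psi(z)\sim K\,(z^2/2\pi)^{d-1}$.*

*Proof.* Multiply and divide $e^{z\max\mathbb G}$ by $\int_{\mathcal M} e^{z\mathbb G(h)}dv(h)$. For each $h$, tilt the law by $e^{z\mathbb G(h)}$, which adds $z\,\mathcal C(h,\cdot)$ to the field. We obtain
$$
\Psi(z)=\int_{\mathcal M}e^{-z^2m(h)^2/2}\,E\,\mathcal R_z(h)\,dv(h),\qquad
\mathcal R_z(h)=\Big(\int_{\mathcal M}e^{z(F-\max F)}dv\Big)^{-1}, \tag{10}
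$$
where
$$
F(h')=\mathbb G(h')-s\,m(h')-\tfrac z2\|h'-h\|_2^2,\qquad s=z\,m(h).
$$

*Step 1: a bound.* The field $\mathbb G$ is $C^1$. By Proposition 1, its Lipschitz constant $\Lambda$ is at most $C\|W(1)\|$, so $\Lambda$ has all moments. The function $m$ is 1-Lipschitz. With $\Lambda_s=1+\Lambda+|s|$,
$$
z\big(F(h')-F(h)\big)\le\Lambda_s\,z\|h'-h\|_2-\tfrac12z^2\|h'-h\|_2^2 . \tag{11}
$$
Thus a maximizer $h^*$ of $F$ lies within $2\Lambda_s/z$ of $h$. On the ball of radius $1/(z\Lambda_s)$ about $h^*$, we then have $z(F-\max F)\ge-4$.

Since $\Gamma$ is a convex body and the embedding is bi-Lipschitz, this ball has volume at least $c(z\Lambda_s)^{-q}$. Hence, for $z\ge1$,
$$
z^{-q}\mathcal R_z(h)\le C\Lambda_s^q . \tag{12}
$$

*Step 2: the pointwise limit.* Let $h=h_z$ tend to an interior point $h_0$, with $s$ fixed. Take coordinates that are orthonormal at $h_0$, and let $h'$ be displaced from $h$ by $w/z$. Locally uniformly in $w\in\mathbb R^q$,
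$$
z\big(F(h')-F(h)\big)\to\gamma^tw-\tfrac12|w|^2,\qquad\gamma=\nabla(\mathbb G-sm)(h_0).
$$
By (11) and dominated convergence,
$$
z\big(\max F-F(h)\big)\to\tfrac12|\gamma|^2,\qquad z^q\int e^{z(F-F(h))}dv\to(2\pi)^{q/2}e^{|\gamma|^2/2}.
$$
So $z^{-q}\mathcal R_z(h)\to(2\pi)^{-q/2}$ almost surely. By (12), the convergence also holds in mean.

*Step 3: integration.* By (12), the part of (10) outside a neighbourhood of $\mathcal M_0$ is exponentially small. Near $\mathcal M_0$, use the charts of Proposition 1 and substitute $m=s/z$. After division by $z^q$, the integrand is bounded by $C(1+|s|)^qe^{-s^2/2}$. The boundary points of $\mathcal M_0$ form a null set. Dominated convergence gives
$$
\Psi(z)\sim z^{q-1}(2\pi)^{-q/2}K\int_{\mathbb R} e^{-s^2/2}ds=K(z^2/2\pi)^{d-1}.\qquad∎
$$

We pass from this transform to quantiles by convexity. A related use of Ehrhard's inequality is made in [20].

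**Lemma 4.** *Let $M$ be a continuous seminorm of a centred Gaussian element of a separable Banach space, with $M$ not almost surely zero. Define $\chi_M$ by $P(M\le\chi_M(z))=\Phi(z)$.*

*(i) For $z>0$, $\chi_M(z)\le z+z^{-1}\log\Psi_M(z)$.*

*(ii) For $M=\max\mathbb G$, $\chi_M(z)=z+z^{-1}\big(\log\Psi(z)+o(1)\big)$ as $z\to\infty$.*

*Proof.* By Ehrhard's inequality [8], $u\mapsto\Phi^{-1}(P(M\le u))$ is concave. Its inverse $\chi_M$ is therefore convex, and so is $\psi(z)=\chi_M(z)-z$. If $\zeta$ is standard normal, $M$ has the law of $\chi_M(\zeta)$. Hence
$$
\Psi_M(z)=E\exp\{z\,\psi(z+\zeta)\}. \tag{13}
$$
Jensen's inequality gives (i).

In (ii), some $\mathbb G(h)$ has variance one, so $\psi\ge0$. By (i) and Lemma 3, $\psi(z)=O(z^{-1}\log z)$. Convexity then shows that $\psi$ is nonincreasing. It also shows that on $[z/2,\infty)$ the Lipschitz constant of $\psi$ is at most $4\psi(z/4)/z=O(z^{-2}\log z)$.

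The event $\{\zeta>-z/2\}$ therefore contributes $(1+o(1))e^{z\psi(z)}$ to (13). Since $\chi_M(u)\le\max(u,0)+\psi(0)$, its complement contributes at most
$$
e^{z\psi(0)}\big(\bar\Phi(z/2)+e^{-z^2/2}\big)=o(1).
$$
As $e^{z\psi(z)}\ge1$, this proves (ii). ∎

The last lemma uses two further inequalities.

- *Half-space inequality* (Neeman [17], extending Borell [2]). Let $Z_1,\dots,Z_p$ be jointly Gaussian standard vectors with cross-covariances $r_{il}I$, where $r_{il}\ge0$. Among Borel sets $E_i$ of given Gaussian measures, parallel half-spaces maximize $P(Z_i\in E_i\text{ for all }i)$.
- *Correlation inequality* (Royen [22]). Under a centred Gaussian law, an intersection of symmetric convex sets has probability at least the product of their probabilities.

We apply these, and Slepian's inequality, to continuous fields by passing to the limit along finite subsets of the index sets.

**Lemma 5.** *Let $U$ be one of the following fields:*

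- *for $j=1$, $U_t=e^{-t/2}W(e^t)$, with $0\le t\le x$;*
- *for $j=2$, $U_{s,t}=(W(t)-W(s))/\sqrt{t-s}$, with $s\ge0$ and $s+1\le t\le x$.*

*Then, as $x\to\infty$,*
$$
P\{A(x)\sup N(U)\le y+D_j(x,K)\}\to\exp(-e^{-y}).
$$

*Proof.* Write $A=A(x)$, and denote the index of the field by $\tau$. Let $\xi$ be the same field built from a real standard Wiener process. Its correlations $r(\tau,\tau')$ are nonnegative, and $U_\tau[h]$ has covariance $r(\tau,\tau')\,\mathcal C(h,h')$. Put
$$
w(y)=\frac{2\log x+(j-\frac12)\log\log x-\log(2\sqrt\pi)+y}{A},\qquad u(y)=\frac{D_j(x,K)+y}{A}.
$$
It is known that
$$
P(\sup\xi\le w(y))\to\exp(-e^{-y}); \tag{14}
$$
see [13, Theorem 12.3.5] for $j=1$ and [11] for $j=2$. Mills' ratio and Lemma 3 give
$$
x(A^2/2)^j\,\bar\Phi(w(y))\to e^{-y},\qquad u(y)=w(y)+\frac{\log\Psi(A)+o(1)}A . \tag{15}
$$

*Step 1: upper bound.* Let $y'>y$. By Lemma 4(ii) and (15), for large $x$,
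$$
P(\max\mathbb G\le u(y))\le\Phi(w(y')).
$$
The half-space inequality gives
$$
P(\sup N(U)\le u(y))\le P(\sup\xi\le w(y')).
$$
Apply (14) and let $y'\downarrow y$.

*Step 2: a covering.* Fix $R>0$ and $\rho>1$. For $j=1$, cover the index set by intervals of length $R/A^2$. For $j=2$, cover each strip $\rho^i\le t-s\le\rho^{i+1}$ by squares of side $R\rho^i/A^2$. Uniformly in $i$, this strip needs at most $(1+o(1))x(\rho-1)\rho^{-i}A^4/R^2$ squares. In both cases, the number of cells satisfies
$$
\nu\le(\rho+o(1))\,x\,(A^2/R)^j .
$$

For a cell $B$ with corner $\tau_0$, tilting by $e^{z\xi_{\tau_0}}$ gives
$$
\Psi_{\sup_B\xi}(z)=E\exp\sup_{\tau\in B}\big\{z(\xi_\tau-\xi_{\tau_0})-z^2(1-r(\tau,\tau_0))\big\}.
$$
We evaluate this as in Pickands' lemma. Translation, and scaling for $j=2$, map every cell into a single cell of side $(R+o(1))/A^2$. For $z\sim A$, the rescaled field in braces converges weakly to a sum of $j$ independent real Wiener processes with drift $-1/2$, each indexed by $[0,R]$. Gaussian concentration gives uniform integrability. Hence, uniformly in $B$,
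$$
\Psi_{\sup_B\xi}(z)\le H(R)^j+o(1), \tag{16}
$$
where $H(R)$ is the expected exponential of the maximum of one such process. Pickands' constant $H_1$ equals one [13, Chapter 12], so $H(R)/R\to1/2$ as $R\to\infty$.

*Step 3: lower bound.* We use a comparison of the type in [9]. Consider the fields $U_\tau[h]+\zeta$ and $\xi_\tau+\mathbb G(h)$, each with independent summands, where $\zeta$ is standard normal. Their variances agree. Their covariances differ by
$$
r\,\mathcal C+1-(r+\mathcal C)=(1-r)(1-\mathcal C)\ge0 .
$$
By Slepian's inequality, the supremum of the first over $B\times\mathcal M$ is stochastically smaller than that of the second. For $M_B=\sup_BN(U)$, this gives
$$
\Psi_{M_B}(z)\le\Psi(z)\,\Psi_{\sup_B\xi}(z).
$$

Let $y'<y$ and take $z=w(y'-j\log H(R))$. By Lemma 4(i), (15) and (16), we have $\chi_{M_B}(z)\le u(y)$ for all cells, once $x$ is large. Each event $\{M_B\le u(y)\}$ is symmetric and convex. The correlation inequality and (15) give
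$$
\liminf P(\sup N(U)\le u(y))\ge\liminf\Phi(z)^\nu\ge\exp\Big\{-\rho\Big(\frac{2H(R)}R\Big)^je^{-y'}\Big\}.
$$
Let $R\to\infty$, $\rho\downarrow1$ and $y'\uparrow y$. ∎
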